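\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\bf All equilibrium revenue distributions of pay-to-bid auctions with small fees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pay-to-bid (penny) auction in which every bid costs a fee and raises the price, one of the latest bidders leads, and the leader wins when nobody bids. There are $n\ge3$ identical bidders with value $v$ and a utility $u$ that is linear or has constant absolute risk loving. As the fee and a proportional price increment tend to zero, we determine the set of \emph{all} revenue distributions that arise in subgame perfect equilibrium, with no Markov restriction. With re-entry, a distribution arises if and only if, at every stage, the expected fees still to be paid do not exceed the expected utility of buying the object at the closing price. Without re-entry, the same inequalities apply with discounting, at a rate equal to the risk-loving coefficient divided by $n$. Pure equilibria generate the whole limit set, and so do equilibria that are invariant under relabeling the bidders. The hazard-rate formula of the empirical literature is a revenue-maximizing member of the set. When the price is fixed at zero and bidders are strictly risk-loving, re-entry permits the maximal revenue $u(v)$ with vanishing risk, whereas without re-entry this expected revenue forces an exponential distribution. Finally, the undiscounted inequalities remain necessary under private values, wealth effects and budgets, given a common prior and upper bounds on values and on risk loving.

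\medskip
\noindent\textbf{Keywords:} Pay-to-bid auctions, risk-loving bidders, re-entry, subgame perfect equilibrium, partial identification.

\medskip
\noindent\textbf{JEL Classification:} C73, D44, D81
\end{abstract}

\newpage
\section{Introduction}

A pay-to-bid auction, or penny auction, runs as follows. (i) The price opens at zero. (ii) A bid costs a non-refundable fee and raises the price by a small increment. (iii) The latest bidder is the leader. (iv) When nobody challenges the leader, she buys the object at the current price. Because losers pay, the format is related to the dollar auction \cite{shubik} and to the war of attrition \cite{hww}. It differs from the latter in that a bidder may sit out and come back.

\subsection{Risk-loving behavior, hazard rates, and equilibrium selection}

Websites running these auctions have collected much more than the retail value of their goods \cite{aug,byers,platt}. The usual analysis selects an equilibrium in which bidders are indifferent about every bid. Indifference determines the probability that the auction stops at each price, and this hazard rate is compared with the data. Platt, Price and Tappen \cite{platt} explain the profits by a taste for risk, and Augenblick \cite{aug} by a sunk-cost fallacy.

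Much less is known about the other equilibria. Hinnosaar \cite{hin} characterizes those that are symmetric and Markov. Kakhbod \cite{kak} regards the unrestricted analysis as intractable, and studies risk loving and re-entry in a simpler game that has no leader. This leaves three questions about the auction with a leader. Which distributions of closing prices can rational bidders produce? How much can the seller earn? And what does re-entry change?

\subsection{Contribution of the paper}

We answer these questions in the limit of small fees, for $n\ge3$ bidders with a common value $v$ and utility $u(y)=(e^{ay}-1)/a$, $a\ge0$. Let $X$ be the total of the fees and $\kappa X$ the closing price.

Our main result, Theorem \ref{main}, says that with re-entry a distribution of $X$ is a limit of subgame perfect equilibrium outcomes if and only if
\begin{equation}\label{intro}
\E[X-x\mid X>x]\ \le\ \E[u(v-\kappa X)\mid X>x]\qquad\text{for all }x\ge0 .
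\end{equation}
The number of bidders plays no role. Without re-entry the answer is a discounted form of \eqref{intro}, with discount rate $a/n$. The equilibria we construct are exact. They need no correlation device and no divisibility condition on the parameters. For a fee $c$, the approximation error is $O(\sqrt{c\log(1/c)})$, uniformly over all distributions.

The two answers differ for the following reason. A risk-loving bidder who already has a good chance of winning has a high marginal utility of money, so it is expensive to make her pay. With re-entry, the chances earned by past bids can be pooled, by fair lotteries, in the hands of one bidder. She sits out while two others pay for a chance to replace her. Without re-entry nobody can sit out, and a bidder with a stake must pay about $1/n$ of the fees or more.

There are three further results. First, \eqref{intro} remains necessary, up to an error of order $c$, for heterogeneous and privately informed bidders with a common prior, provided that their values are at most $v$ and their absolute risk loving is at most $a$ (Theorem \ref{robust}). So, in the limit, \eqref{intro} is everything that this hypothesis implies about closing prices. Second, the standard hazard-rate formula maximizes expected revenue in the limit set (Theorem \ref{rev}). Third, re-entry leaves the maximal expected revenue unchanged, but can remove the seller's risk (Theorem \ref{entry}). If the price is fixed at zero, the largest riskless limit revenue is $u(v)$ with re-entry. Without re-entry it is only the revenue of an ordinary lottery with $n$ tickets.

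\subsection{Organization of the paper}

Section \ref{model} sets out the game and Section \ref{related} reviews earlier work. The results are in Section \ref{prop}, and Section \ref{con} concludes. Proofs are collected in the Appendix.

\section{The Model}\label{model}

One object of value $v>0$ is offered to $n\ge3$ bidders under complete information. The bid fee is $c\in(0,v)$ and the price increment is $\varepsilon=\kappa c$, where $\kappa\ge0$. The \emph{state} $k$ is the number of bids made so far, and the current price is $\varepsilon k$. At the start there is no leader.

In each round the eligible non-leaders choose simultaneously from $\{\text{Bid},\text{No Bid}\}$. If nobody bids, the auction ends, and the leader, if there is one, buys the object at the current price. Otherwise play continues under the rule of \cite{hin}.

\begin{Assumption}[Tie Breaking]\label{tie}
If $J\ge1$ players bid, each of them pays $c$, the state rises by $J$, and one of them, drawn uniformly, becomes the leader.
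\end{Assumption}

All past actions and leaders are observed. If play never ends, nobody gets the object. Following \cite{kak}, we compare two scenarios.
\begin{itemize}
\item[(i)] \emph{With re-entry.} Every bidder is always eligible.
\item[(ii)] \emph{Without re-entry.} A non-leader who does not bid loses her eligibility for good. The leader keeps hers.
\end{itemize}

Let $X$ be $c$ times the final number of bids. The closing price is $\kappa X$ and the revenue is $(1+\kappa)X$, so the law of $X$ determines the laws of both. An auction with a fixed sale price $s$ is covered by taking $\kappa=0$ and replacing $v$ by $v-s$.

We write SPE for subgame perfect equilibrium. A strategy profile is \emph{symmetric} if relabeling the bidders in a history relabels their mixed actions in the same way. Bidders with different pasts may therefore act differently. This is weaker than the notion in \cite{kak}, where all bidders use the same probability after each history.

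\section{Related work}\label{related}

Our starting point is Kakhbod \cite{kak,kak2}. In his game a player wins by being the only one to bid in a round, and the price is fixed. He computes the symmetric equilibrium for risk-loving bidders, finds that with re-entry the best revenue tends to $u(v)$ as the fee vanishes, compares it with a lottery, and raises the question of re-entry. We take the utility function and the two scenarios from him.

The closest work on the game with a leader is Hinnosaar \cite{hin}. He finds that symmetric Markov perfect equilibria naturally have highly variable outcomes, and that rational risk neutral bidders cannot account for high revenues. The indifference equilibrium is developed in \cite{aug,platt,byers}. Byers, Mitzenmacher and Zervas \cite{byers} also study bidders with mistaken beliefs, whom our common-prior assumption excludes. For the dollar auction, {\O}degaard and Zheng \cite{oz} show that a third active bidder creates new equilibria. We know of no earlier description of all equilibrium price distributions of a pay-to-bid auction with a leader.

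Several ingredients are borrowed. Sustaining a path by giving any deviator her worst equilibrium is Abreu's method \cite{abreu}, and using multiplicity to prevent unraveling is an idea of Beno\^{\i}t and Krishna \cite{bk}. The alternation of states in Lemma \ref{short} is the familiar backward induction for ascending penny auctions \cite{aug,hin}. Our pooling of chances is a form of weighted reservoir sampling \cite{chao}. Participation constraints written as inequalities on the tails of a payment distribution appear in Gan \cite{gan}, for a single buyer with prospect theory preferences. Corollary \ref{ident} is in the spirit of Haile and Tamer \cite{ht} and of Bergemann, Brooks and Morris \cite{bbm}.

\section{Properties of the Game}\label{prop}

\subsection{Constant absolute risk-loving utility}

Each bidder maximizes the expectation of $u(y)=(e^{ay}-1)/a$, where $y$ is her net gain and $a\ge0$. For $a=0$ we put $u(y)=y$. Fees already paid change her utility only by an increasing affine map. We therefore define her \emph{continuation value} at a history as the expected utility of her future net gain. Paying $p$ and then having continuation value $w$ is worth
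\begin{equation}\label{T}
T_pw=e^{-ap}\bigl(w-u(p)\bigr)=w-(1+aw)\int_0^pe^{-as}\,ds\ \ge\ w-(1+aw)p .
\end{equation}
Thus a dollar of fees costs about $1+aw$ to a bidder whose stake is $w$.

For $b\ge0$ define
\[
g(y)=u(v-\kappa y),\qquad \psi_b(y,t)=e^{-bt}g(y)-\int_0^te^{-bs}\,ds .
\]
A random variable $X\ge0$ with finite mean has \emph{margin $\delta$ at rate $b$} if
\begin{equation}\label{margin}
\E[\psi_b(X,X-x)\mid X>x]\ge\delta\qquad\text{whenever }x\ge0\text{ and }\Prob(X>x)>0 .
\end{equation}
Let $\F_b$ be the set of laws with margin $0$ at rate $b$. It is convex, and $\F_0$ is described by \eqref{intro}. We measure the distance $d$ between two laws by the least value of $\E|X-X'|$ over all couplings.

\subsection{Equilibrium analysis}

\begin{Theorem}\label{main}
Fix $n\ge3$, $v>0$, $a\ge0$ and $\kappa\ge0$, and put $\eta=\sqrt{c\log(1/c)}$. There are constants $C,c_0>0$ such that the following hold for every fee $c\le c_0$.
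\begin{itemize}
\item[I.] With re-entry, the law of $X$ in any SPE is within distance $C\eta$ of $\F_0$. Conversely, every law in $\F_0$ is within distance $C\eta$ of the law of $X$ in some SPE.
\item[II.] Without re-entry, the same two statements hold with $\F_{a/n}$ in place of $\F_0$.
\end{itemize}
In both converse statements the SPE can be chosen pure. Alternatively, it can be chosen symmetric.
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

Three bidders are needed. If $n=2$, $\varepsilon>0$ and $(v-c)/\varepsilon$ is not an integer, backward induction shows that every SPE has at most three bids.

\begin{Remark}\label{other}
In \cite{aug,byers}, only the selected bid is accepted and charged. Suppose that this rule replaces Assumption \ref{tie}, and that either $\varepsilon=0$ or, as in \cite{byers}, $(v-c)/\varepsilon$ is an integer. Then Part I still holds, with pure equilibria in the converse. The changes to the proof are given in the Appendix.
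\end{Remark}

The necessity of \eqref{intro} does not depend on identical bidders or complete information.

\begin{Theorem}\label{robust}
Consider the auction under Assumption \ref{tie}, with at most $n$ bidders who share a common prior and observe the history of bids. Each bidder $i$ knows her own value $v_i\le v$ and her own twice differentiable utility $\varphi_i$, where $\varphi_i'>0$ and $\varphi_i''/\varphi_i'\le a$. She may receive any further information. She may be unable to bid at some histories, but can always decline to bid. Then in every Bayes--Nash equilibrium $\E X<\infty$, $\kappa X\le v+n\varepsilon$, and
\[
\E[X-x\mid X>x]\le\E[u(v-\kappa X)\mid X>x]+n(c+\varepsilon)
\]
whenever $x\ge0$ and $\Prob(X>x)>0$.
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

\begin{Corollary}\label{ident}
Fix $n\ge3$, $v$, $a$ and $\kappa$. A law is a limit, as $c\to0$, of equilibrium laws of $X$ in environments allowed by Theorem \ref{robust} if and only if it belongs to $\F_0$.
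\end{Corollary}

Since $u$ increases with $a$, so does $\F_0$. Hence, with re-entry and without a rule for selecting equilibria, a limit distribution of closing prices gives a lower bound on the taste for risk and no upper bound. The shape of the hazard rate is not pinned down either. For $\kappa=0$, every mixture of exponential laws with different means, all at most $u(v)$, lies in $\F_0$. Such a mixture has a falling hazard rate, although no bidder cares about sunk costs. These statements concern closing prices only, and not the bidder-level evidence in \cite{aug}.

\subsection{Revenue analysis}

Let $F^*$ be the law with hazard rate $1/g(x)$. It is the small-fee limit of the standard formula, under which a bid at price $p$ wins with probability $u(c)/u(v-p)$. For $a,\kappa>0$,
\[
1-F^*(x)=\left(\frac{1-e^{-a(v-\kappa x)}}{1-e^{-av}}\right)^{1/\kappa},\qquad 0\le x\le v/\kappa .
\]
This becomes $(1-\kappa x/v)^{1/\kappa}$ if $a=0<\kappa$, and $e^{-x/u(v)}$ if $\kappa=0$. Put
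\[
R^*=(1+\kappa)\int_0^\infty\bigl(1-F^*(x)\bigr)\,dx .
\]

\begin{Theorem}\label{rev}
For $b=0$ and for $b=a/n$ the following hold.
\begin{itemize}
\item[I.] $F^*$ belongs to $\F_b$, and all its inequalities bind.
\item[II.] The expected revenues of the laws in $\F_b$ fill exactly the interval $[0,R^*]$. Here $R^*=v$ if $a=0$, $R^*>v$ if $a>0$, and $R^*=u(v)$ if $\kappa=0$.
\item[III.] If $a>0$ and $\kappa>0$, then $F^*$ is the only law in $\F_b$ with expected revenue $R^*$.
\end{itemize}
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

By Theorem \ref{main}, the supremum of expected revenue over all SPE is therefore $R^*+O(\eta)$ in both scenarios. Fitting the standard formula to data amounts to assuming that bidders play an equilibrium that is best for the seller.

\subsection{With re-entry vs.\ without re-entry}

\begin{Theorem}\label{entry}
Let $a>0$.
\begin{itemize}
\item[I.] The point mass at $y>0$ belongs to $\F_0$ if and only if $y\le u(v-\kappa y)$. It belongs to $\F_{a/n}$ if and only if $n\,u(y/n)\le u(v-\kappa y)$.
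\item[II.] $\F_{a/n}\subsetneq\F_{a/(n+1)}\subsetneq\F_0$.
\item[III.] Let $\kappa=0$. Then $\F_0$ contains the point mass at the maximal expected revenue $u(v)$. The only law in $\F_{a/n}$ with mean $u(v)$ is exponential, and the largest point mass in $\F_{a/n}$ is at $n\,u^{-1}(u(v)/n)$.
\end{itemize}
\end{Theorem}
\begin{proof} See Appendix. \end{proof}

The last quantity is the revenue of the lottery with $n$ tickets that serves as a benchmark in \cite{kak}. For example, let $\kappa=0$, $n=3$ and $av=3$. The largest riskless limit revenue is about $6.4\,v$ with re-entry and about $2.0\,v$ without it.

\section{Conclusion}\label{con}

For three or more identical bidders with linear or constant absolute risk-loving utility, the equilibrium price distributions of the pay-to-bid auction converge, as the fee vanishes, to a set described by one family of linear inequalities. The familiar hazard-rate formula makes all of them bind and is best for the seller. Re-entry enlarges the set exactly when bidders strictly love risk, because it lets the bidder with the largest stake stop paying.

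The equilibria we construct require a good deal of coordination, and we have not tried to make the constants small. We do not determine which part of the limit set survives when all non-leaders must bid with the same probability after every history.

\newpage
\appendix
\noindent\textbf{\Large Appendix}

\bigskip
\noindent\textit{Notation.} Put $G=u(v)$ and $M=\lceil\log_2(1/c)\rceil$. The letter $C$ denotes positive constants that depend only on $(n,v,a,\kappa)$ and may change from line to line. Except in Theorem \ref{robust}, $c$ is small, so that $2^{-M}\le c$ and $Mc\le C\eta^2$. In the lemmas and in the proof of Theorem \ref{main}, ``value'' means continuation value and $b\in\{0,a/n\}$. We often use $u(y)\ge y$, and the fact that $\psi_b$ is Lipschitz on $\{y,t\ge0,\ v-\kappa y\ge-1\}$.

We begin with Theorem \ref{robust}, which is used in the proof of Theorem \ref{main}.

\begin{proof}[\textbf{Proof of Theorem \ref{robust}}]
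Fix a bidder $i$. Let $\mathcal G_t$ be her information once she has chosen her action in round $t$, let $p_t\in\{0,c\}$ be her fee in that round, and put $P_t=\sum_{s<t}p_s$. If $Z$ is her net gain in the whole auction, define the certainty equivalent $\zeta_t$ by
\[
\varphi_i(\zeta_t-P_t)=\E[\varphi_i(Z)\mid\mathcal G_t].
\]
After the auction has ended, $p_t=0$, and $\zeta_t$ equals $v_i-\kappa X$ if she won and $0$ otherwise.

A non-leader secures zero by never bidding again. So, almost surely, $\zeta_t\ge0$ whenever she is not the leader. In particular she bids only at prices below $v_i$, and the price is at most $v_i+n\varepsilon$ whenever she leads. Hence $-n\varepsilon\le\zeta_t\le v$ and $\kappa X\le v+n\varepsilon$.

By iterated expectations, $\varphi_i(\zeta_t-P_t)=\E[\varphi_i(\zeta_{t+1}-p_t-P_t)\mid\mathcal G_t]$. Since $\varphi_i''/\varphi_i'\le a=u''/u'$, the quantity $u(y)$ is a convex function of $\varphi_i(y-P_t)$ \cite{pratt}. Jensen's inequality gives
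\begin{equation}\label{jensen}
u(\zeta_t)\le\E[u(\zeta_{t+1}-p_t)\mid\mathcal G_t].
\end{equation}
The right side equals $e^{-ap_t}\bigl(\E[u(\zeta_{t+1})\mid\mathcal G_t]-u(p_t)\bigr)$. Because $\zeta_t\ge0$ when $p_t=c$,
\begin{equation}\label{sub}
\E[u(\zeta_{t+1})\mid\mathcal G_t]\ge u(\zeta_t)+p_t .
\end{equation}
Summing over $t$ gives $\E P_\infty\le G$. So $\E X<\infty$ and the auction ends almost surely.

Let $\sigma$ be the first round that begins with more than $x$ collected in fees. Then $\{\sigma<\infty\}=\{X>x\}$, and at most $x+nc$ has been collected when round $\sigma$ begins. Multiplying \eqref{sub} by $\mathbf 1\{\sigma\le t\}$ and summing over $t$,
\[
\E[u(\zeta_\infty)-(P_\infty-P_\sigma);\,X>x]\ge\E[u(\zeta_\sigma);\,X>x].
\]
Now sum over the bidders. The terms $u(\zeta_\infty)$ add up to at most $g(X)$, and the terms $P_\infty-P_\sigma$ to at least $X-x-nc$. The terms $u(\zeta_\sigma)$ add up to at least $-n\varepsilon$, since only the leader's can be negative.
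\end{proof}

The next two lemmas create slack in the inequalities and put a law on a grid.

\begin{Lemma}\label{slack}
Let $\delta>0$ be small. If $X$ has margin $-\delta$ at rate $b$ and $v-\kappa X\ge-\delta$, then there is $X'$ with margin $\delta$ at rate $b$ such that $v-\kappa X'\ge\delta$, $\E|X-X'|\le C\delta$, and $\E[X'-x\mid X'>x]\le C$ for all $x$.
\end{Lemma}

\begin{proof}
Let $\theta$ be a large constant. Suppose first that $\kappa>0$, so that $X\le(v+1)/\kappa$. Put $X'=(X-\theta\delta)^+$. The event $\{X'>x\}$ is $\{X>x+\theta\delta\}$. On it, $X'-x=X-(x+\theta\delta)$ and $g(X')\ge g(X)+e^{-a}\kappa\theta\delta$. So the margin rises by at least $e^{-a-b(v+1)/\kappa}\kappa\theta\delta\ge2\delta$. The other claims are immediate.

Now let $\kappa=0$. Put $S_x(t)=\Prob(X>x+t\mid X>x)$ and $I(x)=\int_0^\infty e^{-bt}S_x(t)\,dt$. The left side of \eqref{margin} is $G-(1+bG)I(x)$. Hence
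\[
I(x)\le\bar I:=\frac{G+\delta}{1+bG}.
\]
For small $\delta$, $b\bar I$ is bounded away from $1$. So for a suitable constant $\tau$, the bound $S_x(\tau)\le\bar I/\int_0^\tau e^{-bt}dt$ is below $1$, uniformly in $x$ and $\delta$. The functions $S_x$ therefore have uniformly exponential tails.

Put $X'=\min(X,\xi)$, where $\xi$ is an independent exponential variable with rate $\lambda=\theta\delta$. Then $\E(X-X')\le\lambda\E X^2/2\le C\delta$, and the residual means of $X'$ are bounded. Since $0\le e^{-bt}S_x(t)\le1$, the new value of $I(x)$ is
\[
\int_0^\infty e^{-\lambda t}e^{-bt}S_x(t)\,dt\le\int_0^{\bar I}e^{-\lambda t}\,dt\le\bar I-\lambda\bar I^2/3,
\]
provided $\lambda\bar I\le1$. So $X'$ has margin $-\delta+\theta\delta\bar I^2/3\ge\delta$.
\end{proof}

\begin{Lemma}\label{grid}
There is a constant $C_0$ with the following property. Let $F\in\F_b$, let $\delta$ be small, let $\sqrt c\le\Delta\le\delta/C_0$ and $0\le x_0\le\Delta$, and let $N\ge1/c$ be an integer. Put $x_j=x_0+j\Delta$. Then there is a variable $X^\circ$ on $\{x_1,x_2,\dots\}$, with law within $C\delta$ of $F$, such that:
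\begin{itemize}
\item[(a)] its hazards $h_j=\Prob(X^\circ=x_j\mid X^\circ\ge x_j)$ are multiples of $1/N$;
\item[(b)] $v-\kappa X^\circ\ge\delta$, and hence $g(X^\circ)\ge\delta$;
\item[(c)] $\E[\psi_b(X^\circ,X^\circ-x_j)\mid X^\circ>x_j]\ge\delta$ and $\E[X^\circ-x_j\mid X^\circ>x_j]\le C$ for every $j\ge0$ with $\Prob(X^\circ>x_j)>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
Under $F$ we have $\kappa X\le v$, since otherwise \eqref{margin} fails at $x=v/\kappa$. Take $X'$ from Lemma \ref{slack} with $2\delta$ in place of $\delta$, and put $\hat X=x_0+\Delta\max(1,\lceil X'/\Delta\rceil)$. Then $|\hat X-X'|\le2\Delta$, and $\{\hat X>x_j\}=\{X'>j\Delta\}$ for $j\ge1$. For $j=0$ the event $\{X'=0\}$ is added, and $\psi_b(0,0)=G\ge2\delta$. So $\hat X$ satisfies (b) and (c) with $2\delta-C\Delta$ in place of $\delta$.

Obtain $X^\circ$ by rounding the hazards of $\hat X$ up to multiples of $1/N$. Generate both variables from the same independent uniform draws, one for each grid point, so that $X^\circ\le\hat X$. Given $X^\circ>x_j$, the expected number of later grid points reached is at most $C/\Delta$. At each of them the variables separate with probability at most $c$, and the expected gap after a separation is at most $C$. Thus $\E[\hat X-X^\circ\mid X^\circ>x_j]\le Cc/\Delta\le C\Delta$. The claims follow for $C_0$ large.
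\end{proof}

We turn to equilibria of subgames that have a leader. If $\varepsilon>0$, let $K$ be the largest $k$ with $v-\varepsilon k\ge c$. Call state $k$ \emph{open} if $k<K$ and $K-k$ is odd, and \emph{closed} otherwise. Under \emph{default play}, the previous leader bids alone at open states, and nobody bids at closed states. If $\varepsilon=0$, every state counts as both open and closed. Default play then means that the previous leader bids alone after a round in which somebody deviated, and otherwise nobody bids.

It suffices to check one-round deviations. For $\varepsilon>0$, a bid at a state $k\ge K$ is never profitable, so the game is in effect finite. For $\varepsilon=0$, all values in the profiles below are non-negative. Abandoning a deviation after round $t$ then loses at most $G$ times the probability that the auction would have ended after round $t$, and this probability tends to zero.

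\begin{Lemma}\label{short}
In either scenario, consider a subgame with a leader and state $k$. Each of the following first rounds, followed by default play, gives a pure SPE in which no further bid is made:
\begin{itemize}
\item[(a)] nobody bids, if $k$ is closed;
\item[(b)] one given eligible non-leader bids, if $k$ is open;
\item[(c)] two given eligible non-leaders bid, if $k$ is closed and $u(v-\varepsilon(k+2))\ge2u(c)$.
\end{itemize}
Moreover, (d) there is a symmetric profile that is an SPE in every subgame with a leader.
\end{Lemma}

\begin{proof}
In (a)--(c), compliance leads to a closed state and gives every non-leader at least zero. In (c) the two bidders get $T_c(u(v-\varepsilon(k+2))/2)\ge0$. A lone deviation changes the number of bids by one, and has one of three effects. It may end the auction with the deviator not leading. It may lead to an open state, where the previous leader, who is not the deviator, bids and wins. Or it may be a bid that leads beyond $K$, where winning is worth less than the fee. In each case the deviator gets at most zero. Every round of default play is of type (a) or (b), so the same check applies there.

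For (d) with $\varepsilon>0$, use backward induction on $k$, letting play depend only on $k$ and the number of eligible non-leaders. Each round is a finite symmetric game among the eligible non-leaders, and so has a symmetric equilibrium \cite{nash}. For $\varepsilon=0$ with re-entry, let each non-leader bid with a probability $q$ that solves
\[
(1-q)^{n-1}G\;\E\left[\frac1{1+\mathrm{Bin}(n-2,q)}\right]=u(c).
\]
Such a $q$ exists by continuity. For $\varepsilon=0$ without re-entry, let a sole eligible non-leader bid with probability $1-u(c)/G$, and let nobody bid if there are several. In both cases each action gives a non-leader zero.
\end{proof}

A \emph{plan} says who bids after each sequence of tie-breaking results, as long as nobody has deviated, and it ends almost surely.

\begin{Lemma}\label{plan}
Allow re-entry, and give three bidders the names $1,2,3$.
\begin{itemize}
\item[(a)] In a subgame with a leader and $u(v-\varepsilon(k+2))\ge2u(c)$, every bidder $j$ can be held to value zero by a pure SPE.
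\item[(b)] Suppose that a plan asks only named bidders to bid, gives everybody a non-negative value at each of its histories, and visits only states with $u(v-\varepsilon(k+n+2))\ge2u(c)$. Then it is the path of a pure SPE.
\end{itemize}
These equilibria treat the unnamed bidders symmetrically.
\end{Lemma}

\begin{proof}
(a) If the state is open, use Lemma \ref{short}(b) with the first named non-leader other than $j$. Otherwise use Lemma \ref{short}(a) if $j$ is not the leader, and Lemma \ref{short}(c) with the first two named non-leaders if she is.

(b) Hold a lone deviator to zero by (a). After a deviation by several bidders, hold bidder $1$ to zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We treat the two scenarios in turn.

\medskip
\noindent\textbf{Proof of I (with re-entry).}

\smallskip
\noindent\emph{Necessity.} By Theorem \ref{robust}, in any SPE the variable $X$ has margin $-n(c+\varepsilon)$ at rate $0$, and $v-\kappa X\ge-n\varepsilon$. By Lemma \ref{slack} its law is within $Cc$ of $\F_0$.

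\smallskip
\noindent\emph{Sufficiency: parameters.} Let $F\in\F_0$. Put $B=\lceil\eta/c\rceil$ and $\Delta=(2B+4M)c$, so that $2\eta\le\Delta\le3\eta$. Let $\omega=C_1\eta^2$, with the constant $C_1$ so large that
\begin{equation}\label{omega}
\omega\ge(1+aG+\kappa e^{av})(2M+4)c+Gc .
\end{equation}
Choose $\gamma=2^{-r}\in[D\eta,2D\eta]$ and put $\delta=2\gamma G$. For a large constant $D$, and then for small $c$, we have $1\le r\le M$ and
\begin{equation}\label{par}
\Delta\le\delta/C_0,\qquad\gamma\delta\ge8\omega,\qquad\gamma\Delta\ge8\omega,\qquad\gamma\ge4a\Delta .
\end{equation}

Start from a history with a leader, three named bidders, and fees $x_0\le\Delta$. The opening that leads there is described at the end. Take $X^\circ$ from Lemma \ref{grid} with $N=2^M$. Put $g_j=g(x_j)$ and
\[
z_j=\E[(1-\gamma)g(X^\circ)-(1+\gamma)(X^\circ-x_j)\mid X^\circ>x_j].
\]
By Lemma \ref{grid}(c), the conditional means of $g(X^\circ)$ and $X^\circ-x_j$ are both at most $G$, and the first exceeds the second by at least $2\gamma G$. Hence $0\le z_j\le(1-\gamma)G$. Also
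\begin{equation}\label{z}
Z_j:=h_j(1-\gamma)g_j+(1-h_j)z_j=z_{j-1}+(1+\gamma)\Delta ,
\end{equation}
where the term in $z_j$ is absent if $h_j=1$.

\smallskip
\noindent\emph{The plan.} Only named bidders bid. One of them is the \emph{holder}, initially bidder $1$, and the other two are \emph{challengers}. In a \emph{coin round} the two named non-leaders both bid. The round yields the bit $1$ if the one with the smaller name becomes the leader, and $0$ otherwise. These bits are fair and independent. Block $j\ge1$ takes the fees from $x_{j-1}$ to $x_j$ in two steps.
\begin{itemize}
\item[1.] The challengers bid alternately, $B$ times each, beginning with the first-named one who is not the leader.
\item[2.] There are $2M$ coin rounds. The first $M$ bits make each challenger the new holder with probability $\pi_j$, which is $(\frac12+\frac\gamma4)\Delta/Z_j$ rounded down to a multiple of $2^{-M}$. With the remaining probability the holder stays. The last $M$ bits send play to the closing stage with probability $h_j$, and to block $j+1$ otherwise.
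\end{itemize}
Note that $2\pi_j\le1$ by \eqref{z}. The \emph{closing stage} begins with up to $r$ coin rounds. As soon as a bit $1$ appears, the holder wins: she bids once if she is not the leader, and then nobody bids. If all $r$ bits are $0$, two more coin rounds are played, and then nobody bids.

The total of the fees is distributed as $X^\circ$ plus at most $(2M+4)c$. So its law is within $C\eta$ of $F$. The price stays below $v-\delta/2$, so the condition on states in Lemma \ref{plan}(b) holds.

\smallskip
\noindent\emph{Values in the closing stage.} Two coin rounds make each named bidder the leader with probability at least $1/4$. So at every history of the stage, a bidder who may still have to pay wins with probability at least $\gamma/4$. At the start of the stage, the holder wins with probability at least $1-\gamma+\gamma/4$. By \eqref{T} and \eqref{omega}, the fees and the price rise in this stage reduce any value by at most $\omega$. Since $\gamma g_j/4\ge\gamma\delta/4\ge2\omega$, all values in the stage are non-negative. At its start they are at least $\omega$ for a challenger and at least $\omega+(1-\gamma)g_j$ for the holder.

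\smallskip
\noindent\emph{Values in the blocks.} We claim that at the start of block $j+1$,
\begin{equation}\label{claim}
\text{each challenger has value at least }\omega,\text{ and the holder at least }\omega+z_j .
\end{equation}
Evaluate block $j$ with the values at its end replaced by these bounds and by the bounds for the closing stage. All of them lie in $[\omega,G]$. By \eqref{z}, a named bidder who ends the block as holder with probability $\pi$ has expected end-of-block value $\omega+\pi Z_j$. The fees of the coin rounds cost at most $(1+aG)2Mc$, and the rounding of $\pi_j$ costs at most $Gc$. Together these are at most $\omega$.

So at the start of step 2 the holder has at least $z_{j-1}+\gamma\Delta/2\ge\omega+z_{j-1}$, and she pays nothing in step 1. A challenger has at least
\[
\Bigl(\frac12+\frac\gamma4\Bigr)\Delta\ \ge\ w:=\omega+\frac\Delta2+\frac{\gamma\Delta}8 ,
\]
and $w\le\Delta$. From any point of step 1 she has at most $\Delta/2$ left to pay in that step. By \eqref{T} and \eqref{par},
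\[
T_{\Delta/2}\,w\ge w-(1+a\Delta)\frac\Delta2\ge\omega .
\]
Thus the bounds \eqref{claim} for $j$ imply those for $j-1$.

Let $s_j\ge0$ be the largest amount by which \eqref{claim} fails. Each $T_p$ is affine with slope in $(0,1]$, so the calculation shows that $s_{j-1}\le(1-h_j)s_j$. The $s_j$ are bounded, because expected future fees are. Since $X^\circ$ is finite, the products of the factors $1-h_j$ tend to zero. Hence every $s_j$ is zero, which proves \eqref{claim}.

We have seen that values are non-negative in step 1. In step 2, a named bidder has at most $2Mc$ to pay before reaching a value of at least $\omega$, so her value is non-negative by \eqref{omega}. Unnamed bidders have value zero. By Lemma \ref{plan}(b), the plan is the path of a pure SPE of the subgame.

\smallskip
\noindent\emph{A pure opening.} Name any three bidders, and begin the plan with a single bid by bidder $1$. Her value is at least $T_c\,\omega\ge0$, so Lemma \ref{plan}(b) applies to the whole game.

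\smallskip
\noindent\emph{A symmetric opening.} In each of the first three rounds, exactly those who have not yet led bid. The three leaders are named $1,2,3$ in order, and $x_0=(3n-3)c$. At the start of each of these rounds, every bidder has probability at least $1/n$ of ending up with a name. Her value is therefore at least $\omega/n-Cc$, which exceeds $Gc$ because $\omega\ge Mc$. After a deviation by several bidders, use Lemma \ref{short}(d). It remains to hold a lone deviator $j$ to at most $Gc$, using only distinctions made by the history.

If her deviation ends the auction, she gets zero. Otherwise the history singles out, in a definite order, $j$ and all those who have led. These are at least two bidders, and they include the current leader. If they are three or more, or if $n=3$, then three names are available, and Lemma \ref{plan}(a) holds $j$ to zero.

Suppose that only two bidders are singled out and $n\ge4$. Name these two. Ask all the unnamed bidders to bid in each of the next $M$ rounds, until one of the following happens.
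\begin{itemize}
\item Exactly one of them fails to bid. She gets the third name and is held to zero.
\item They all bid and one of them becomes the leader. She gets the third name and nobody bids again, a plan that Lemma \ref{plan}(b) sustains.
\item Several of them fail to bid, or the $M$ rounds run out. Then Lemma \ref{short}(d) is used.
\end{itemize}
In each of these rounds the named non-leader takes a best reply, found by backward induction. An unnamed bidder prefers to bid, because she then wins at once with probability at least $1/n$ and otherwise has a non-negative value. The lead stays within the named pair with probability at most $1/3$ per round. So $j$ gets at most $3^{-M}G\le Gc$, as required.

\medskip
\noindent\textbf{Proof of II (without re-entry).} Here $b=a/n$.

\smallskip
\noindent\emph{Necessity.} Fix an SPE and a history on its path that has a leader. Number the rounds $t=0,1,\dots$ from there, and condition on this history throughout. Let $X_t$ be the fees collected before round $t$, $J_t$ the number of bids in round $t$, and $\ell_t$ the leader at its start. Let $w_i(t)$ be the value of bidder $i$ at that time. After the auction ends, set $J_t=0$, and let $w_i(t)$ be $g(X)$ for the winner and $0$ for the others. Put
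\[
L_t=w_{\ell_t}(t),\quad A_t=\sum_{i\ne\ell_t}w_i(t),\quad Y_t=L_t+A_t,\quad\Gamma_t=\sum_i|w_i(t+1)-w_i(t)| .
\]
As in the proof of Theorem \ref{robust}, non-leaders have values in $[0,G]$, and $-n\varepsilon\le L_t\le G$.

Write $\E_t$ for expectation at the start of round $t$. The leader's value has zero expected change. A non-leader who does not bid gets zero, so one with a positive value bids for sure. Conditional on bidding, her value rises in expectation by $u(c)(1+aw_i(t))$, by \eqref{T}. Hence every $w_i$ is a submartingale, and
\begin{equation}\label{drift}
\E_t[Y_{t+1}-Y_t]\ge c\,(\E_tJ_t+aA_t).
\end{equation}
By \eqref{drift}, the expected number of remaining rounds is at most $C/c$. Since $1+w_i$ is a non-negative submartingale,
\[
\E(w_i(t+1)-w_i(t))^2\le\E(1+w_i(t+1))^2-\E(1+w_i(t))^2 .
\]
So $\E\sum_t\Gamma_t^2\le C$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
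\E\sum_t\Gamma_t\le C/\sqrt c .
\end{equation}

Put $\beta_t=e^{-b(X_t-X_0)}$ and $Q_t=\beta_tY_t-\int_0^{X_t-X_0}e^{-bs}ds$. Then $Q_0\ge-n\varepsilon$ and $Q_\infty=\psi_b(X,X-X_0)$. As $1+bY_{t+1}>0$,
\[
Q_{t+1}-Q_t\ge\beta_t\bigl[Y_{t+1}-Y_t-cJ_t(1+bY_{t+1})\bigr].
\]
Now use \eqref{drift}, $a=bn$, $Y_{t+1}\le L_t+A_t+\Gamma_t$ and $J_t\le n-1$. This yields
\begin{equation}\label{Q}
\E[Q_{t+1}-Q_t]\ge bc\,\E[\beta_tA_t-\beta_tJ_tL_t-n\Gamma_t].
\end{equation}

We next bound the leader's term. For $t\ge1$ we have $J_t\le J_{t-1}$, because the eligible non-leaders in round $t$ are the old leader and the unsuccessful bidders of round $t-1$. If $J_{t-1}\ge1$, then $w_{\ell_t}(t-1)\ge0$ and $L_t\le w_{\ell_t}(t-1)+\Gamma_{t-1}$. Moreover, $\ell_t$ is uniform among the $J_{t-1}$ bidders, whose values add up to at most $A_{t-1}$. Therefore
\[
\E[\beta_tJ_tL_t]\le\E[\beta_{t-1}J_{t-1}w_{\ell_t}(t-1)]+n\E\Gamma_{t-1}\le\E[\beta_{t-1}A_{t-1}]+n\E\Gamma_{t-1}.
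\]
When \eqref{Q} is summed over $t$, the terms in $A_t$ telescope. With \eqref{var} and dominated convergence,
\[
\E\,\psi_b(X,X-X_0)\ge-n\varepsilon-bc\Bigl(nG+2n\,\E\sum_t\Gamma_t\Bigr)\ge-C\sqrt c .
\]
Apply this at the first round that begins with more than $x$ collected, where $0<X_0-x\le nc$. It follows that $X$ has margin $-C\sqrt c$ at rate $b$. Also $v-\kappa X\ge-n\varepsilon$ by Theorem \ref{robust}. By Lemma \ref{slack} the law of $X$ is within $C\sqrt c$ of $\F_b$.

\smallskip
\noindent\emph{Sufficiency: the plan.} Let $F\in\F_b$. Put $B=\lceil\eta/c\rceil$, $\Delta=(n-1)Bc$ and $\delta=D\eta$, with $D$ a large constant. Start from a history with a leader and fees $x_0\le\Delta$, at which all $n$ bidders are eligible and named. Take $X^\circ$ from Lemma \ref{grid} with $N=(n-1)^B$.

All non-leaders bid in every round. The ranks of the successive leaders among the $n-1$ bidders of their rounds are independent uniform digits. A block consists of $B$ rounds. The digits of block $j$ send play to the closing stage with probability $h_j$, and to the next block otherwise.

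The closing stage has $M+1$ further rounds in which all non-leaders bid. If the state is then closed, use Lemma \ref{short}(a). Otherwise use Lemma \ref{short}(b), with the bidder who follows the leader in the cyclic order of the last round's bidders. In either case the winner is uniform among the last round's bidders. The law of the total fees is within $C\delta+CMc$ of $F$.

Before Lemma \ref{short} takes over, the only possible deviation is not to bid, and it yields zero. After a deviation, continue with Lemma \ref{short}(a) or (b). So it suffices to show that values along the plan are non-negative.

\smallskip
\noindent\emph{Values.} The leader performs a simple random walk on the complete graph with $n$ vertices. With $s\ge1$ rounds of the closing stage left, each non-leader therefore wins with probability
\[
\frac1n\Bigl(1-\Bigl(\frac{-1}{n-1}\Bigr)^{s}\Bigr)\ge\frac1{2n}.
\]
Her value is at least $\delta/(2n)-CMc>0$. The leader's value is an average of non-leader values in the next round, so it is non-negative too. At the start of the stage, every bidder wins with probability within $c$ of $1/n$, and has value at least $\delta/n-CMc$.

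Now consider bidder $i$ at the start of block $j+1$. Let $R$ be the number of rounds until the closing stage. Then $X^\circ-x_j=(n-1)cR$ and $\E R\le C/c$. Let $I_t$ indicate that $i$ leads at the start of the $t$-th of these rounds. The variables $(n-1)I_{t+1}-(1-I_t)$ are bounded martingale differences. Their sum over $t\le R$ differs from $n\sum_{t\le R}I_t-R$ by at most $n$. By optional stopping,
\[
\E\Bigl|\sum_{t\le R}I_t-\frac Rn\Bigr|\le C\bigl(1+\sqrt{\E R}\bigr)\le\frac C{\sqrt c}.
\]
So her future fees $P$ satisfy $\E|P-(X^\circ-x_j)/n|\le C\sqrt c$. Her value is
\begin{align*}
\E\Bigl[e^{-aP}g(X)\mathbf 1\{i\text{ wins}\}-\int_0^Pe^{-as}ds\Bigr]
&\ge\frac1n\E[\psi_b(X^\circ,X^\circ-x_j)\mid X^\circ>x_j]-C\sqrt c\\
&\ge\frac\delta n-C\sqrt c .
\end{align*}
Inside a block she has at most $\Delta$ to pay before the next block or the closing stage begins. By \eqref{T}, her value there is at least $\delta/n-C\sqrt c-(1+aG)\Delta$. None of the constants depends on $D$, so this is at least $\eta$ when $D$ is large.

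\smallskip
\noindent\emph{Openings.} For a pure SPE, name the bidders arbitrarily and let all of them bid in the first round. Each has value at least $T_c\,\eta>0$.

For a symmetric SPE, let all non-leaders bid for $n^2M$ rounds, so that $x_0\le\Delta$. Name the bidders in the order in which they first lead. If somebody is unnamed and $nM$ consecutive rounds name nobody, abandon the plan and use Lemma \ref{short}(d). Do the same after any deviation in these rounds. If the plan is not abandoned, everybody has a name at the end of the opening.

While somebody is unnamed, each round names a bidder with probability at least $1/n$. So from any history of the opening, the plan is reached with probability at least $n^{-n}$, and every value is at least $n^{-n}\eta-CMc>0$. The plan is abandoned with probability at most $n(1-1/n)^{nM}\le nc$. In that event $X$ is bounded by a constant: for $\kappa>0$ nobody bids beyond state $K$, and for $\kappa=0$ the profile of Lemma \ref{short}(d) stops at once. So abandonment moves the law of $X$ by at most $Cc$.
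\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{other}}]
Under this rule $p_t$ is not known when the bidder acts, but \eqref{jensen} still holds. Convexity gives $u(\zeta_{t+1}-p_t)\le u(\zeta_{t+1})-e^{-a(c+n\varepsilon)}p_t$. So the conclusion of Theorem \ref{robust} holds with its left side multiplied by $e^{-a(c+n\varepsilon)}$. Hence $X$ has margin $-Cc$, and necessity follows as before.

For sufficiency, replace Lemma \ref{plan}(a) by the following profile. A fixed bidder $i\ne j$ bids whenever she is not the leader and $k<K$, where $K=\infty$ if $\varepsilon=0$. Nobody else bids. This is an SPE. Bidder $i$ gets at least zero by bidding. Any other bidder whose bid is accepted is outbid, or wins at a state $k\ge K$, where $v-\varepsilon k\le c$ by the divisibility assumption. A coin round now costs one fee, so put $\Delta=(2B+2M)c$. The rest of the construction, with the pure opening, is unchanged.
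\end{proof}

For the remaining proofs, given a law $F$ with finite mean, define the signed measure $\nu(dy)=g(y)F(dy)-(1-F(y))\,dy$. By Fubini's theorem,
\begin{equation}\label{Phi}
\Phi_b(x):=\E[\psi_b(X,X-x);\,X>x]=\int_{(x,\infty)}e^{-b(y-x)}\,\nu(dy).
\end{equation}
The function $\Phi_b$ is right-continuous, and $F\in\F_b$ means that $\Phi_b\ge0$. For $0\le b'<b$, Fubini's theorem also gives
\begin{equation}\label{nest}
\Phi_{b'}(x)=\Phi_b(x)+(b-b')\int_x^\infty e^{-b'(z-x)}\Phi_b(z)\,dz .
\end{equation}
In particular, $\F_b\subseteq\F_{b'}$.

\begin{proof}[\textbf{Proof of Corollary \ref{ident}}]
Sufficiency is Theorem \ref{main}. For necessity, Theorem \ref{robust} and Lemma \ref{slack} show that a limit $F$ of equilibrium laws is also a limit of laws in $\F_0$. Their functions $\Phi_0$ converge to that of $F$ at every continuity point of $F$. By right-continuity, $F\in\F_0$.
\end{proof}

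\begin{proof}[\textbf{Proof of Theorem \ref{rev}}]
\leavevmode

\noindent\textbf{Proof of I.} The density of $F^*$ is $(1-F^*)/g$. So $\nu=0$, and $\Phi_b=0$ by \eqref{Phi}.

\smallskip
\noindent\textbf{Proof of II.} For $\kappa x<v$, let $m(x)$ be the mean of $X-x$ given $X>x$ under $F^*$, and put $\Lambda=m/g$. Then $m'=\Lambda-1$. By Part I, $m(x)$ is also the mean of $g(X)$ given $X>x$. Since $g$ is non-increasing and convex, $0<\Lambda\le1$ and $m\ge g+g'm$. Hence
\[
\Lambda'=\frac{m-g-g'm}{g^2}\ge0 ,
\]
with strict inequality if $a>0$ and $\kappa>0$. For $\kappa y\le v$, integration by parts gives
\[
\Lambda(0)\bigl(g(y)-y\bigr)+\int_0^y\bigl(g(y)-y+x\bigr)\Lambda'(x)\,dx=\Lambda(y)g(y)-\int_0^y\Lambda(x)\,dx=m(0)-y,
\]
where the case $\kappa y=v$ follows by continuity. Integrating over $y$ with respect to any $F\in\F_0$,
\begin{equation}\label{dual}
m(0)-\E X=\Lambda(0)\bigl[G\,\Prob(X=0)+\Phi_0(0)\bigr]+\int_{\{x\ge0:\ \kappa x<v\}}\Phi_0(x)\Lambda'(x)\,dx\ \ge\ 0 .
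\end{equation}
So expected revenue is at most $(1+\kappa)m(0)=R^*$ on $\F_0$, and hence on $\F_b$. Mixtures of $F^*$ with the point mass at zero give all smaller values. Finally, $m(0)$ is the mean of $u(v-\kappa X)$ under $F^*$. This equals $v-\kappa m(0)$ if $a=0$, exceeds it if $a>0$, and equals $u(v)$ if $\kappa=0$.

\smallskip
\noindent\textbf{Proof of III.} Equality in \eqref{dual} forces $\Prob(X=0)=0$ and, by right-continuity, $\Phi_0=0$ on $[0,v/\kappa)$. Then $\nu$ vanishes on $(0,v/\kappa)$. So $F$ has hazard rate $1/g$, and $F=F^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{entry}}]
\leavevmode

\noindent\textbf{Proof of I.} The point mass at $y$ lies in $\F_b$ if and only if $\psi_b(y,t)\ge0$ for $0<t\le y$. This is equivalent to $\int_0^ye^{bs}ds\le g(y)$. The integral equals $y$ for $b=0$ and $n\,u(y/n)$ for $b=a/n$.

\smallskip
\noindent\textbf{Proof of II.} The inclusions follow from \eqref{nest}. They are strict because the largest $y$ with $\int_0^ye^{bs}ds\le g(y)$ is strictly decreasing in $b$.

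\smallskip
\noindent\textbf{Proof of III.} The statements about point masses are Part I with $\kappa=0$. Suppose that $F\in\F_{a/n}$ has mean $G$. By \eqref{dual}, $\Prob(X=0)=0$ and $\Phi_0(0)=0$. Then \eqref{nest}, with $b'=0$ and $x=0$, shows that $\Phi_{a/n}$ vanishes almost everywhere, and so everywhere by right-continuity. By \eqref{Phi}, $\nu$ vanishes on $(0,\infty)$. Thus $F$ has the constant hazard rate $1/G$.
\end{proof}

\end{document}
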